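# Normalized Cuts on Planar Graphs: Strong Duality with Every Pixel Constraint and Labels of Bounded Dimension

Claude

*Autonomous unpublished manuscript*

***Abstract*— Eriksson, Olsson and Kahl proved that a ratio of quadratic functions has no duality gap under linear equalities and one quadratic constraint. To apply this to Normalized Cuts, they added the $n$ conditions $z_i^2=1$ into a single one. We extend their theorem to any number of quadratic constraints. The unknowns are vectors in $\mathbb R^k$. Apart from $a$ unrestricted unknowns, the quadratic forms may couple them only along a graph of Euler genus $g$, with non-positive coefficients. Under $r$ arbitrary linear equalities and a standard regularity condition, the gap vanishes as soon as $k\ge a+3r+2g+1$. The original theorem is a special case with $k=1$. The bound is sharp for planar graphs and $r\le1$, and linear growth in $r$ is necessary. On a planar pixel graph, two-class Normalized Cuts with marked pixels in both classes has no gap when every pixel carries a unit vector in $\mathbb R^5$. General rank and treewidth bounds require dimension of order $\sqrt n$. The resulting lower bound is never below the original one and can be $\Omega(n)$ times larger. For two classes with hard and pairwise constraints it obeys a Cheeger inequality.**

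## I. Image Segmentation

Graph methods segment an image by cutting a weighted graph whose nodes are the pixels. Among them, Normalized Cuts [27] is a standard way to avoid very small segments. Prior knowledge, such as marked pixels or the size of an object, takes the form of linear equations on the labels.

Eriksson, Olsson and Kahl [13] showed how to enforce such equations exactly. Their main result, Theorem 1 of [13], gives strong duality for a ratio of quadratic functions on one quadric. Problems with one quadratic constraint are now well understood, including indefinite and two-sided constraints [4], [25], [31]. With two constraints a gap can already occur, see [9]. The restriction matters in segmentation, since a single norm constraint lets the relaxed solution concentrate on a few pixels.

Two kinds of earlier results allow many constraints. The first assumes a sign pattern, for instance non-positive off-diagonal entries [19], [29], [32]. Both the denominator of the Normalized Cut and general linear equations destroy this pattern. The second replaces scalar unknowns by vectors in $\mathbb R^k$. With $m$ constraints, it suffices to take $k\ge m$ [3], or $k$ of order $\sqrt m$ [2], [26], or $k$ larger than the treewidth of the problem [21], [23]. For one constraint per pixel on a square grid, each of these asks for $k=\Omega(\sqrt n)$.

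Here we show that on planar graphs, and on any fixed surface, the required dimension depends neither on the number of pixels nor on the number of quadratic constraints. Each linear equation costs at most three dimensions.

The closest earlier work concerns one negative eigenvalue or one linear relation. Colin de Verdière [11] and van der Holst [18] bounded the multiplicity of the second eigenvalue on planar graphs, under a transversality or a connectivity assumption. Göring, Helmberg and Wappler [17] studied low-dimensional graph embeddings with bounded edge lengths and a fixed barycenter, and gave a treewidth bound. We need a multiplicity bound for all eigenvalues. On Riemannian surfaces such bounds are due to Cheng [10] and Besson [6], and Colin de Verdière's method carries them over to graphs under a transversality assumption [11]. Without that assumption, Lin, Lippner, Mangoubi and Yau [22] obtained a quadratic bound for 3-connected graphs with a volume growth condition. We prove Besson's linear bound for a special family of graphs, and show that this family is enough.

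Our theorem concerns optimal values and the existence of low-dimensional solutions. We make no claim that local search finds them, and we report no experiments.

### A. Problem Formulation

Let $W$ be a symmetric non-negative $n\times n$ affinity matrix with positive row sums $d_i$, and put $D=\operatorname{diag}(d)$. For a set $A$ of pixels, write $\operatorname{cut}(A)=\sum_{i\in A,j\notin A}w_{ij}$ and $\operatorname{vol}(A)=\sum_{i\in A}d_i$. A partition into $K$ non-empty classes has cost

$$N_{cut}=\sum_{l=1}^K\frac{\operatorname{cut}(A_l)}{\operatorname{vol}(A_l)}.\tag{1}$$

A graph has *Euler genus* at most $g$ if it can be drawn without crossings on a closed surface of Euler characteristic at least $2-g$. Planar graphs, such as the four-neighbor pixel grid, have $g=0$.

## II. Normalized Cuts with Grouping Constraints

Put $L=D-W$ and $M=D-dd^T/(1^Td)$. For $Z\in\mathbb R^{n\times k}$ with rows $z_i$ and weighted mean $\bar z=\sum_id_iz_i/(1^Td)$, define

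$$F_1(Z)=\operatorname{tr}(Z^TLZ)=\sum_{i<j}w_{ij}\|z_i-z_j\|^2,\tag{2}$$

$$F_2(Z)=\operatorname{tr}(Z^TMZ)=\sum_{i<j}\frac{d_id_j}{1^Td}\|z_i-z_j\|^2=\sum_id_i\|z_i-\bar z\|^2.\tag{3}$$

For a two-class labeling $z\in\{-1,1\}^n$, the quotient $F_1/F_2$ equals $N_{cut}$. Up to a constant factor, the relaxation solved in [13] is

$$\inf_{z\in\mathbb R^n}\ \frac{F_1(z)}{F_2(z)}\quad\text{s.t.}\quad z^Tz=n,\quad Cz=b.\tag{4}$$

We keep the pixel constraints separate. Represent the classes by distinct unit vectors $s_1,\dots,s_K\in\mathbb R^{K-1}$, padded with zeros to length $k$, and consider

$$\inf_{Z\in\mathbb R^{n\times k}}\ \frac{F_1(Z)}{F_2(Z)}\quad\text{s.t.}\quad\|z_i\|=1\ \ (i=1,\dots,n),\quad CZ=[B\ \ 0].\tag{5}$$

Here $B$ has $K-1$ columns. For $K=2$ and $k=1$, this is the discrete problem itself.

Following [13], we call $z_i=s_l$ a *hard* constraint and $z_i=z_j$ an *including* constraint. For two classes, $z_i=-z_j$ is an *excluding* constraint. A *volume* constraint prescribes $d^TZ$.

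## III. Lagrangian Relaxation and Strong Duality

We first prove that vectors attached to a graph of small genus can be moved into a space of low dimension. Strong duality will follow from this.

An *extended grid of genus $g$* is a $q\times q$ grid graph, $q\ge2$, with extra edges between vertices of its bottom row. We require that it can be drawn on a surface of Euler genus at most $g$ in the following way. The grid lies in a closed disk in the usual manner, its bottom row is on the boundary, and the extra edges run outside the disk.

The first proof follows the strategy of [6], [10] and [18], which combine nodal domains with the topology of the surface. It also uses zero forcing [1] and a standard identity from discrete nodal domain theory [12].

*Lemma 1:* Let $H$ be a symmetric matrix indexed by an extended grid of genus $g$. For $i\ne j$, assume that $H_{ij}<0$ if $ij$ is an edge and $H_{ij}=0$ otherwise. If $H$ has $\nu$ negative eigenvalues, then

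$$\dim\ker H\le2\nu+2g+1.\tag{6}$$

*Proof:* Let $\mu=\dim\ker H$, which we may take to be positive. Number the rows from the top.

Let $f\in\ker H$. At a vertex outside the bottom row, the equation $Hf=0$ involves only that vertex and its grid neighbors, and each neighbor has a non-zero coefficient. If $f$ vanishes on the top row, it therefore vanishes on each subsequent row.

Suppose instead that $f$ vanishes on the first column. By induction on $j$, we have $f(i,j)=0$ whenever $i+j\le q+1$. Indeed, for $i+j\le q$ the equation at $(i,j)$ forces $f(i,j+1)=0$. So $f$ vanishes on the top row, and $f=0$. The same holds for the last column.

Since restriction to the top row is injective on $\ker H$, there are $\mu$ top-row vertices at which the values of a kernel vector can be prescribed freely. Choose $f\in\ker H$ whose signs at these vertices alternate from left to right. A *domain* is a connected component of the subgraph induced by $\{f>0\}$ or by $\{f<0\}$. Consider the domains that contain a chosen vertex. Let there be $s$ of them, of which $s'$ meet the first column and $s''$ meet the last.

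Let $x_i=\lambda_if_i$, with $\lambda$ constant on each domain. From $Hf=0$ we get

$$x^THx=-\sum_{i<j}H_{ij}f_if_j(\lambda_i-\lambda_j)^2\le0,\tag{7}$$

because $f_if_j\le0$ on every edge with $\lambda_i\ne\lambda_j$. The restrictions of $f$ to the $s-s'$ domains that miss the first column span a space of such vectors. This space meets $\ker H$ only in $0$. Its sum with $\ker H$ is a subspace on which $H$ is non-positive, and so has dimension at most $\nu+\mu$. The same argument applies to the last column. Hence

$$s-s'\le\nu,\qquad s-s''\le\nu.\tag{8}$$

Now add four vertices inside the disk and outside the grid, with the following edges.

- A vertex $p$ above the grid is joined to the $\mu$ chosen vertices.
- A vertex $p'$ on the left is joined to one first-column vertex in each of the $s'$ domains.
- A vertex $p''$ on the right is joined to one last-column vertex in each of the $s''$ domains.
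- A vertex $o$ further out is joined to $p$, $p'$ and $p''$.

This can be done without crossings. Keep a spanning tree of each of the $s$ domains, delete the rest of the extended grid, and contract the trees. We obtain a connected bipartite multigraph with $s+4$ vertices and $\mu+s'+s''+3$ edges. Its drawing induces a cellular embedding, with the same cyclic orders, of Euler genus at most $g$ [24].

Parallel edges occur only at $p$. Consecutive edges at $p$ lead to different vertices, since the signs alternate and the edge to $o$ separates the first from the last. Thus every face has length at least four, and Euler's formula gives

$$\mu+s'+s''+3\le2(s+4)-4+2g.$$

Together with (8), this proves (6). ∎

*Lemma 2:* Every graph $G$ of Euler genus at most $g$ is a minor of an extended grid of genus $g$. That is, the grid contains disjoint connected sets $S_v$, one for each vertex $v$ of $G$, such that $S_u$ and $S_v$ are adjacent whenever $uv$ is an edge of $G$.

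*Proof:* Draw $G$ on the surface, adding edges if necessary to make it connected. A thin neighborhood of a rooted spanning tree is a closed disk. Each non-tree edge has two ends in this disk and otherwise runs outside it.

Walk once around the disk, starting at the root. Record an event at the first arrival at each vertex, at the last departure from it, and at each end of a non-tree edge. Let there be $q$ events, and assign them in order to the columns of a $q\times q$ grid.

For a vertex $v$ of depth $h$, let $S_v$ contain the segment of row $h+1$ from the arrival column of $v$ to its departure column. For each end of a non-tree edge at $v$, add the part of the corresponding column below this segment.

Segments in the same row are disjoint. The column of an end at $v$ meets only the segments of $v$ and of its ancestors. So the sets $S_v$ are disjoint and connected. The segment of a child lies directly below that of its parent, which accounts for the tree edges. The ends of the other edges reach the bottom row in the order in which they leave the disk. We may therefore replace the contents of the disk by the grid and keep the outer parts of these edges as extra edges. ∎

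The next lemma is the main step. As in [2], [17] and [21], the rank of a Gram matrix is bounded through the optimality conditions of an auxiliary convex problem. We write $\langle A,X\rangle=\operatorname{tr}(AX)$ and

$$\mathcal K=\{X\succeq0:\ CX=0\}.$$

*Lemma 3:* Let $G$ have Euler genus at most $g$. Let $v_i$ be vectors in a Euclidean space, indexed by the vertices of $G$, that satisfy $r$ linear relations $\sum_iC_{li}v_i=0$. Then there are vectors $u_i\in\mathbb R^{3r+2g+1}$ that satisfy the same relations, with

$$\|u_i\|=\|v_i\|\ \text{ for all }i,\qquad u_i^Tu_j\ge v_i^Tv_j\ \text{ for all edges }ij.\tag{9}$$

*Proof:* First let $G$ be an extended grid, with edge set $\mathcal E$, and let $P$ be the Gram matrix of the $v_i$. For $\beta>0$, consider

$$\Phi_\beta(X)=\sum_i(X_{ii}-P_{ii})^2+\frac1\beta\sum_{ij\in\mathcal E}e^{\beta(P_{ij}-X_{ij})}.\tag{10}$$

The diagonal of a positive semidefinite matrix bounds all its entries, so $\Phi_\beta$ has a minimizer $X_\beta$ on $\mathcal K$. Let the symmetric matrix $H$ be the gradient there. Its off-diagonal entries are strictly negative on the edges and zero elsewhere, so Lemma 1 applies to it.

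Differentiating in the feasible directions $xx^T$, $x\in\ker C$, and $\pm X_\beta$ gives

$$x^THx\ge0\ \ (x\in\ker C),\qquad\langle H,X_\beta\rangle=0.$$

By the first condition, $H$ has $\nu\le r$ negative eigenvalues. The two conditions together show that the form $H$ vanishes on the range of $X_\beta$. Hence

$$\operatorname{rank}X_\beta\le\nu+\dim\ker H\le3r+2g+1.\tag{11}$$

Since $P\in\mathcal K$, we have $\Phi_\beta(X_\beta)\le|\mathcal E|/\beta$. As $\beta\to\infty$, the diagonal of $X_\beta$ therefore tends to that of $P$. On every edge, $P_{ij}-(X_\beta)_{ij}\le\beta^{-1}\log|\mathcal E|$. A subsequence of the $X_\beta$ converges to a matrix in $\mathcal K$ that still obeys the rank bound (11). Factoring this limit gives the $u_i$.

For general $G$, use Lemma 2. Put $v_i$ on every vertex of $S_i$ and zero on the unused vertices. Impose the relations on one representative from each $S_i$, and apply the case just proved. Adjacent vertices of $S_i$ receive vectors of norm $\|v_i\|$ with inner product at least $\|v_i\|^2$, so these vectors coincide. Their common value is the required $u_i$. ∎

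We now turn to the fractional problem. For $Y\in\mathbb R^{N\times k}$ and symmetric matrices $A_1,A_2,E_1,\dots,E_m$, put

$$f_i(Y)=\operatorname{tr}(Y^TA_iY),\qquad h_j(Y)=\operatorname{tr}(Y^TE_jY)-c_j.$$

Let $C$ have $r$ rows, and let $A_2$ be positive semidefinite on $\ker C$. A quotient with zero denominator counts as $-\infty$ if its numerator is negative, and as $+\infty$ otherwise. The primal problem is

$$\gamma^*=\inf_Y\ \frac{f_1(Y)}{f_2(Y)}\quad\text{s.t.}\quad h_j(Y)\le0\ \ (j=1,\dots,m),\quad CY=0,\tag{12}$$

where a quadratic equality is entered as two inequalities. Its dual is

$$\sup_{t\ge0}\ \inf_{CY=0}\ \frac{f_1(Y)+\sum_jt_jh_j(Y)}{f_2(Y)}.\tag{13}$$

Scaling $Y$ shows that the inner infimum is at least $\gamma$ exactly when

$$A_1-\gamma A_2+\sum_jt_jE_j\succeq0\ \text{ on }\ker C,\qquad\sum_jt_jc_j\le0.\tag{14}$$

In particular, the dual value does not depend on $k$.

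Designate $a$ of the $N$ indices as *anchors*, and fix a graph $G$ on the others. A symmetric matrix is *admissible* if its entry at any two distinct non-anchor indices is non-positive, and is zero unless they are adjacent in $G$. The diagonal and the rows and columns of the anchors are unrestricted.

We call (12) *regular* if at least one of the following holds.

- **(R1)** Some non-negative combination of the $E_j$ is positive definite on $\ker C$, and $f_2(Y)>0$ for every $Y$, with any number of columns, that satisfies the constraints.
- **(R2)** Some $Y$, with any number of columns, satisfies the constraints and has column space $\ker C$.

The second is Slater's condition.

*Theorem 1:* Let (12) be regular, with finite value $\gamma^*$. Suppose that $A_1-\gamma^*A_2$ and $E_1,\dots,E_m$ are admissible for one set of $a$ anchors and one graph of Euler genus at most $g$. If

$$k\ge a+3r+2g+1,\tag{15}$$

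then (12) and (13) have the same value, whatever the number $m$ of quadratic constraints.

*Proof:* Weak duality is immediate. For the converse, let

$$Q=A_1-\gamma^*A_2,\qquad\mathcal X=\{X\in\mathcal K:\ \langle E_j,X\rangle\le c_j\text{ for all }j\}.$$

We claim that

$$\langle Q,X\rangle\ge0\quad\text{for all }X\in\mathcal X.\tag{16}$$

Write $X$ as the Gram matrix of vectors $x_i$. Split $x_i=p_i+v_i$, where $p_i$ lies in the span of the anchor vectors and $v_i$ is orthogonal to it. Both families satisfy the $r$ relations, and $v_i=0$ at the anchors. Apply Lemma 3 to the remaining $v_i$ to obtain vectors $u_i$, and put $u_i=0$ at the anchors.

By (15), the vectors $(p_i,u_i)$ fit in $\mathbb R^k$. Let them be the rows of $Y$. Then $CY=0$. The difference $YY^T-X$ vanishes on the diagonal and in the anchor rows and columns, and it is non-negative on the edges of $G$. Hence $\langle A,YY^T\rangle\le\langle A,X\rangle$ for every admissible $A$. Thus $Y$ is feasible in (12), and

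$$\langle Q,X\rangle\ge f_1(Y)-\gamma^*f_2(Y)\ge0.$$

This proves (16).

Under (R2), the set $\mathcal X$ meets the relative interior of $\mathcal K$, and its other constraints are affine. By Slater's theorem [8, Sec. 5.2.3], the problem of minimizing $\langle Q,X\rangle$ over $\mathcal X$ then has optimal Lagrange multipliers and no gap. So some $t\ge0$ satisfies $\langle Q,X\rangle+\sum_jt_j(\langle E_j,X\rangle-c_j)\ge0$ on $\mathcal K$. This is (14) with $\gamma=\gamma^*$.

Under (R1), fix $\gamma<\gamma^*$ and put $Q_\gamma=A_1-\gamma A_2$. By (16) and the positivity of the denominator, $\langle Q_\gamma,X\rangle>0$ on $\mathcal X$. So the point $(0,c_1,\dots,c_m)$ lies outside the convex cone

$$\{(\langle Q_\gamma,X\rangle,\langle E_1,X\rangle,\dots,\langle E_m,X\rangle):X\in\mathcal K\}+\mathbb R_+^{m+1}.$$

This cone is closed, because upper bounds on the $\langle E_j,X\rangle$ bound $X$. Separation gives $(t_0,t)\ge0$ with

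$$t_0Q_\gamma+\sum_jt_jE_j\succeq0\ \text{ on }\ker C,\qquad\sum_jt_jc_j<0.$$

If $t_0=0$, any $X\in\mathcal X$ would give $0\le\sum_jt_j\langle E_j,X\rangle<0$. Hence $t_0>0$, and division by $t_0$ gives (14). Letting $\gamma\uparrow\gamma^*$ completes the proof. ∎

The theorem of [13] is the case $a=r=g=0$, $k=1$, in suitable coordinates. These coordinates come from the diagonalization argument of Ben-Tal and Teboulle [5]. We include the strict feasibility assumption that the proof in [13] uses.

*Corollary 1 ([13, Theorem 1]):* Let $\hat A_2,\hat A_3\succeq0$. Suppose that some $\hat y_0$ with last entry $1$ satisfies $\hat y_0^T\hat A_3\hat y_0<n+1$. If

$$\gamma^*=\inf\left\{\frac{\hat y^T\hat A_1\hat y}{\hat y^T\hat A_2\hat y}:\ \hat y^T\hat A_3\hat y=n+1,\ \ y_{n+1}^2=1\right\}$$

is finite, then this problem has no duality gap.

*Proof:* Choose coordinates $(u,v,y_{n+1})$ in which $\hat A_3=\operatorname{diag}(I,0,c)$. Then $c<n+1$, and feasibility shows that the $u$-block is not empty. For a suitable $\sigma>0$, the positive definite matrix $\hat y_0\hat y_0^T+\sigma\operatorname{diag}(I,I,0)$ lies in $\mathcal X$. This gives (R2).

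The form $Q=\hat A_1-\gamma^*\hat A_2$ is non-negative at $(u,v,1)$ for all $v$ whenever $\|u\|^2=n+1-c$. At these points $(u,1)$, the coefficient of the term linear in $v$ must lie in the range of the $v$-block of $Q$. Since these points span the $(u,y_{n+1})$-space, completing the square separates $v$ from the other variables.

Now diagonalize the $u$-block and the $v$-block orthogonally. Choose the signs of the $u_i$ so that their couplings to $y_{n+1}$ are non-positive. Then $Q$ is admissible for a star, and both constraints are diagonal. Theorem 1 applies with $k=1$. The dual in [13] relaxes only one of the two constraints, so its value lies between those of (13) and (12). ∎

### A. Tightness of the Dimension Bound

*Proposition 1:* For every $a\ge0$ and in each of the following cases, there is a regular problem (12) with $a$ anchors and admissible data that has a positive duality gap for all $1\le k<a+\kappa$.

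1. $r=0$, the graph has no edges, and $\kappa=1$.
2. $r=1$, and the graph is a clique on $\kappa$ vertices together with isolated vertices.
3. $r\ge1$ is arbitrary, the graph has no edges, and $\kappa=r$.

*Proof:* In each case we first give vectors $v_i$ such that any $u_i$ obeying (9) and the same relations span at least $\kappa$ dimensions.

In case 1, take one unit vector.

In case 2, put orthonormal vectors $v_1,\dots,v_\kappa$ on the clique, and put $v_0=v_1+\dots+v_\kappa$ on an isolated vertex. This equation is the relation. The products $u_i^Tu_j$ on the clique are non-negative, and $\|u_0\|^2=\kappa$ forces their sum to be zero. So $u_1,\dots,u_\kappa$ are orthonormal.

In case 3, let $P$ have as rows the vectors $e_l$ and $e_l\pm e_{l'}$, $l<l'$, of $\mathbb R^r$, divided by $\sqrt{2r-1}$. Then $P^TP=I$. Take the rows of $V_1=I$ and $V_2=P$, with the $r$ relations $V_1=P^TV_2$. If $U_1=P^TU_2$ and the row norms are unchanged, then $\|P^TU_2\|_F=\|U_2\|_F$. Hence $U_2=PU_1$. The row norms of $U_2$ now give $p^T(U_1U_1^T-I)p=0$ for every row $p$ of $P$, so $U_1U_1^T=I$.

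Add $a$ anchors, constrained to be orthonormal and orthogonal to all the other vectors. These conditions and (9) are admissible inequalities $h_j\le0$. Together with the relations, they can be met in dimension $a+\kappa$ and in no lower dimension.

Finally, add two isolated unknowns $x$ and $y$. Minimize $\|x\|^2/\|y\|^2$ subject to the relations and to $h_j\le\|x\|^2$, $\|x\|^2\le R$ and $\|y\|^2=1$. For large $R$, this problem is feasible for every $k$ and satisfies (R1). Its value is zero for $k=a+\kappa$, so the dual value is at most zero. For smaller $k$, the primal value is positive by compactness. ∎

Case 1, and case 2 with $\kappa=4$, show that (15) is sharp for $g=0$ and $r\le1$. Case 3 shows that its order in $r$ is correct.

Case 2 also shows that some restriction on the graph is needed. The eight-neighbor grid of size $\kappa\times(\kappa+1)$ has a clique minor of order $\kappa$, formed by $\kappa$ disjoint paths that cross pairwise along diagonal edges. As in the proof of Lemma 3, the example carries over to any graph with such a minor. On eight-neighbor grids, problem (12) can therefore require $k=\Omega(\sqrt n)$ with a single linear equation.

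## IV. The Dual Problem and Constrained Normalized Cuts

We return to (5). Let $\hat L$ and $\hat M$ be $L$ and $M$ padded with $K-1$ zero rows and columns. Let the columns of $U$ be a basis for the null space of $\hat C=[C\ \ {-B}]$. For $A'\succeq0$, write $\lambda^G_{\min}(A,A')=\sup\{\gamma:A-\gamma A'\succeq0\}$.

*Corollary 2:* Let $G$ be a graph on the pixels, of Euler genus at most $g$, that contains every pair $i\ne j$ with $w_{ij}>0$. Let the linear constraints of (5) consist of

- any number of hard constraints,
- any number of including constraints between neighbors in $G$,
- possibly a volume constraint, and
- $r$ further arbitrary rows.

Assume that (5) is feasible and that no $Z$ with all rows equal is feasible. If $k\ge K+3r+2g+3$, then the value of (5) is

$$\sup_\Lambda\ \lambda^G_{\min}\big(U^T(\hat L+\Lambda)U,\ U^T\hat MU\big).\tag{17}$$

Here $\Lambda$ ranges over the matrices $\operatorname{diag}(t_1,\dots,t_n)\oplus S$ of trace zero, with $S$ symmetric of order $K-1$.

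*Proof:* Introduce $T\in\mathbb R^{(K-1)\times k}$ with $TT^T=I$, and write the linear constraints as $CZ=BT$. An orthogonal transformation of $\mathbb R^k$ brings $T$ to $[I\ \ 0]$, so the value is unchanged. The rows of $T$ will be the anchors.

Eliminate the including constraints by merging pixels. Eliminate the hard constraints by substituting combinations of the anchors. The graph on the remaining pixels is a minor of $G$, so its Euler genus is at most $g$. The matrix of $F_1$ is admissible for it.

If there is no volume constraint, add an isolated unknown $y$ and the relation $y=\sum_id_iz_i$. Then

$$F_2=\sum_id_i\|z_i\|^2-\|y\|^2/(1^Td).$$

If there is a volume constraint, use it as the additional relation, and replace $y$ by the combination of anchors that it prescribes. In both cases there are $r+1$ relations, and $F_2$ couples no two distinct non-anchor unknowns. So $F_1-\gamma F_2$ is admissible for every $\gamma$.

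The constraints $\|z_i\|^2=1$ and $TT^T=I$ are admissible with either sign. The form $\sum_i\|z_i\|^2+\|T\|_F^2$, summed over the remaining pixels, is positive definite on the solutions of the relations. By (3), $F_2$ vanishes only when all rows of $Z$ are equal. Such a feasible point in any dimension could be rotated into $\mathbb R^K$, contrary to the assumption. Thus (R1) holds, and the value is finite since $F_1\ge0$.

Theorem 1 now applies for $k\ge(K-1)+3(r+1)+2g+1$. For every $\gamma$ below the value of (5), condition (14) provides a matrix $\Lambda$ of the stated block form with

$$U^T(\hat L+\Lambda-\gamma\hat M)U\succeq0,\qquad\operatorname{tr}\Lambda\le0.$$

Adding a non-negative multiple of the identity makes the trace zero.

Conversely, for a feasible point let $\hat Z$ be $Z$ stacked on $T$. Its columns lie in the range of $U$, and $\operatorname{tr}(\hat Z^T\Lambda\hat Z)=\operatorname{tr}\Lambda=0$. So (17) is also a lower bound for (5). ∎

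For two classes on a planar graph, with marked pixels in both classes, $k=5$ suffices. Adding an area constraint on $1^TZ$ raises this to $k=8$. Theorem 1 also allows any number of linear inequalities on the first $K-1$ columns of $Z$ at no cost in dimension. Each has its own multiplier, and after homogenization it involves only products with anchors.

The use of one multiplier per pixel is classical, and (17) is a form of the semidefinite bound, see [7], [14]. What Corollary 2 adds is that this bound is attained in a dimension independent of $n$. For $K=2$, the restriction $t_1=\dots=t_n$ gives the dual of (4). Thus (17) is never below the bound of [13].

The difference can be large. Take a path with $w_{12}=w_{34}=1$ and all other edge weights equal to $\varepsilon$. Impose $z_1=1$ and $z_2=-1$. The vector $(1,-1,h,h,0,\dots,0)$ with $h^2=(n-2)/2$ is feasible for (4), and its value tends to $8/(n+2)$ as $\varepsilon\to0$. In (5) we have $F_1\ge4$ and $F_2\le1^Td\to4$. So the value of (5), and of every feasible partition, is at least $1-o(1)$.

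### A. Multi-Class Constrained Normalized Cuts

When the class volumes $v_1,\dots,v_K$ are prescribed, the labels can be chosen so that (5) relaxes the sum (1) itself. The points $e_l/\sqrt{v_l}\in\mathbb R^K$ are affinely independent, so they lie on a sphere in their affine hull. Translating and scaling gives unit vectors $s_l\in\mathbb R^{K-1}$ with

$$\|s_l-s_{l'}\|^2=\rho\,(1/v_l+1/v_{l'})\qquad(l\ne l')$$

for some $\rho>0$. A labeling has the prescribed volumes exactly when $\sum_id_iz_i=\sum_lv_ls_l$. For such a labeling, (2) and (3) give $F_1=\rho N_{cut}$ and $F_2=\rho(K-1)$.

On a planar graph with any number of marked pixels, this relaxation of the $K$-class cut therefore has no duality gap in dimension $K+3$. All classes are treated at once, whereas [13] alternates between pairs of classes. Imposing orthogonality on the columns of $Z$ instead, as in [15], leads to Procrustes-type problems, which are NP-hard in general [28].

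### B. Rounding

The path example shows that (4) can be arbitrarily small when no good feasible cut exists. For the constraints considered next, this cannot happen with (5). The proof combines hyperplane rounding [16] with the squared threshold used for Cheeger inequalities [30]. A guarantee of this type for separating two terminals is due to Krauthgamer and Wagner [20].

*Proposition 2:* Let $K=2$, and let all linear constraints be hard, including or excluding. For any graph and any $k$, let $Z$ be feasible in (5) with finite value $\gamma$. Then some partition satisfies all the constraints and has

$$N_{cut}\le6\sqrt{2\gamma}+2\gamma.$$

*Proof:* Choose a unit vector $e$ of which $\bar z$ is a multiple, and write unit vectors as $x=x_0e+x'$ with $x'\perp e$. Draw $\tau$ uniformly from $[0,1]$, and draw an independent standard Gaussian vector $\xi$. Put

$$\ell(x)=\begin{cases}\operatorname{sign}x_0,&\|x'\|^2<\tau,\\ \operatorname{sign}\xi^Tx',&\text{otherwise.}\end{cases}$$

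This rule is odd. Hence the labels $\ell(z_i)\ell(s_1)$, where $s_1$ represents the label $+1$, satisfy every constraint almost surely.

Let $x,y$ be unit vectors with $\alpha=\|x'\|\le\beta=\|y'\|$. Let $\theta$ be the angle between $x'$ and $y'$, and put $\Delta=\beta^2-\alpha^2=x_0^2-y_0^2$. The probability that $\ell(x)\ne\ell(y)$ is

$$p=\alpha^2\theta/\pi+\Delta/2+y_0^2\,\mathbf 1[x_0y_0<0].\tag{18}$$

Since $2\alpha(\beta-\alpha)\le\Delta$ and $1-\cos\theta\le4\theta/\pi$, we have

$$\|x'-y'\|^2=\Delta+2\alpha^2(1-\cos\theta)-2\alpha(\beta-\alpha)\cos\theta\le2\Delta+8\alpha^2\theta/\pi.$$

The same estimate for the scalars $x_0,y_0$ gives $(x_0-y_0)^2\le2\Delta+8y_0^2\,\mathbf 1[x_0y_0<0]$. Thus $p\ge\delta^2/8$, where $\delta=\|x-y\|$.

In the other direction, $\delta\ge2\alpha\sin(\theta/2)\ge2\alpha\theta/\pi$ and $\Delta\le\delta(\alpha+\beta)$. The last term of (18) is at most $\delta^2/4$. Altogether,

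$$\delta^2/8\le p\le\tfrac34\,\delta(\alpha+\beta)+\delta^2/4.\tag{19}$$

By (3) and the choice of $e$, we have $\sum_id_i\|z_i'\|^2\le F_2$. Let $A$ be the random set of pixels with label $+1$. Then (19) and the Cauchy–Schwarz inequality give

$$\mathbb E\operatorname{cut}(A)\le\tfrac34\sqrt{2F_1F_2}+\tfrac14F_1,\qquad\mathbb E\,\frac{\operatorname{vol}(A)\operatorname{vol}(A^c)}{1^Td}\ge\tfrac18F_2.$$

The Normalized Cut is the quotient of these two non-negative random variables. For some outcome with a positive denominator, it is at most the quotient of their expectations, and hence at most $6\sqrt{2\gamma}+2\gamma$. ∎

## V. Conclusions

Strong duality for a ratio of quadratic functions extends from one quadratic constraint to any number of admissible ones, for regular problems whose unknowns have dimension at least $a+3r+2g+1$. For Normalized Cuts on planar graphs, every pixel constraint can thus be kept, with labels whose dimension does not grow with the image.

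Several questions remain. In the planar case, the best coefficient of $r$ lies between $1$ and $3$. We do not know whether five dimensions are needed for two-class segmentation, or whether a bounded dimension suffices for all graphs that exclude a fixed minor. Rounding under area and volume constraints is also left open.
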